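\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\lhat}{\hat\lambda}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{A Short Proof of Automatically Adaptive Conformal Risk Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A risk guarantee for a black-box predictor is more useful when it survives a
reweighting of the test population. \citet{blot} obtain such a guarantee for
every nonnegative weight in a vector space of functions, by minimizing a
regularized antiderivative of the loss. Their proof selects a subgradient for
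each observation and then controls a remainder coming from the jumps of the
loss. We prove their theorem by comparing two values of the objective. The
argument needs no subgradients, no convexity, and no separate treatment of
jumps. It applies whether the prediction sets grow or shrink with their index,
and so also resolves a clash between these two conventions in the original
proof.
\end{abstract}

\section{INTRODUCTION}

Conformal prediction \citep{vovk} turns the output of any model into a set that
covers the label with a prescribed probability. Conformal risk control
\citep{crc} does the same for the expectation of a bounded monotone loss. Both
guarantees are averages, and they allow large errors on a subpopulation.
\citet{gibbs} strengthen the first so that it holds under a linear family of
covariate shifts. The \emph{automatically adaptive conformal risk control}
(AA-CRC) procedure of \citet{blot} strengthens the second in the same way, and
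lets the shifts depend on the label.

This paper gives a short proof of the validity of AA-CRC
\citep[Theorem~1]{blot}. The difficulty in that theorem is that losses jump, so
the objective has kinks, and its minimizer often sits on several of them. We
lower all the fitted thresholds slightly and compare objective values. A
left-continuous loss has no jump in that direction, so the kinks never enter
the calculation.

\subsection{Problem statement}

Let $Z_i=(X_i,Y_i)\in\cX\times\cY$, $i=1,\dots,n+1$, be exchangeable, with
everything observed except $Y_{n+1}$. Fix a level $\alpha\in[0,1]$ and a vector
space $\Lambda$ of real functions on $\cX\times\cY$. A nonnegative
$\lambda\in\Lambda$ with $0<\E[\lambda(Z_{n+1})]<\infty$ defines the tilted
expectation
\[
  \E_\lambda[V]=\frac{\E[\lambda(Z_{n+1})\,V]}{\E[\lambda(Z_{n+1})]}.
\]
Given a loss $\ell$, we want a single prediction set $\cC(X_{n+1})$ such that
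$\E_\lambda[\ell(Y_{n+1},\cC(X_{n+1}))]\le\alpha$ for all such $\lambda$, up to
an explicit term due to regularization. Three choices of $\Lambda$ show the
range of this requirement.
\begin{enumerate}
  \item The constant functions give marginal risk control.
  \item The span of the indicators of some subsets of $\cX\times\cY$ gives risk
  control conditionally on each subset of positive probability. The subsets may
  overlap and may involve the label.
  \item The linear functions of a fixed embedding $\Phi(x)$ give risk control
  under every covariate shift whose likelihood ratio is linear in $\Phi$.
\end{enumerate}

\subsection*{Related work}

The procedure, its objective and the theorem are due to \citet{blot}, and we
know of no earlier proof of the theorem other than theirs. It is modeled on the
subgradient proof of Theorem~3 of \citet{gibbs}, which builds on the link
between quantile regression and group coverage found by \citet{jung}. Our
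exchangeability step is the usual one, and appears in both \citet{gibbs} and
\citet{blot}.

The closest precedent for our argument is \citet[Section~3.2]{duchi}. He bounds
the weighted in-sample miscoverage of unregularized linear quantile regression
by taking a directional derivative of the convex pinball objective along a
nonnegative function. One-sided perturbations of that objective go back to
\citet{koenker}, and we do not claim the idea. Our contribution is to show that
it needs neither the form of the pinball loss nor convexity. Left-continuity
suffices, and one comparison then proves the AA-CRC theorem for general losses,
function spaces and regularizers.

Later work has pursued other guarantees. \citet{kandinsky} treat coverage over
groups defined by both features and labels. \citet{nonmonotone} uses
algorithmic stability to obtain multigroup bounds for fits that omit the test
point. \citet{aldirawi} control the risk on overlapping groups with different
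algorithms, such as a union of separately calibrated sets. None of the results
cited here is used in our proofs.

\section{THEORY}

\subsection{Background}

The mechanism is already visible for a sample quantile. Let $S_1,\dots,S_{n+1}$
be exchangeable scores, let $\rho(t)=t(\ind{t>0}-\alpha)$ be the pinball loss,
and let $\hat q$ be a minimizer of $\sum_i\rho(S_i-q)$ that does not depend on
the order of the scores. Raising $\hat q$ by a sufficiently small $\epsilon>0$
changes the $i$th term by exactly
\[
  \epsilon\,\bigl(\alpha-\ind{S_i>\hat q}\bigr).
\]
This formula is correct even when $S_i=\hat q$. The total change cannot be
negative, so at most a fraction $\alpha$ of the scores exceed $\hat q$.
Exchangeability then gives $\mathbb{P}(S_{n+1}>\hat q)\le\alpha$. Ties needed no
attention because the threshold moved to the side from which the miscoverage
indicator is continuous.

\subsection{Main results}

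We work in the setting of \citet[Section~2.2]{blot}. Let
$(\cC_u(x))_{u\in\R}$ be a nested family of sets. Let $\ell(y,\cC)\in[0,1]$ be a
loss that does not increase when $\cC$ is enlarged. For $z=(x,y)$ write
$\ell(z,u)=\ell(y,\cC_u(x))$, and assume that this function is left-continuous
in $u$. Given a regularizer $\cR:\Lambda\to\R$, define
\begin{align*}
  I(z,u)&=\int_0^u\bigl(\ell(z,v)-\alpha\bigr)\,dv,\\
  J^y(f)&=\frac{1}{n+1}\Bigl[\,\sum_{i=1}^n I\bigl(Z_i,f(Z_i)\bigr)
     +I\bigl((X_{n+1},y),f(X_{n+1},y)\bigr)\Bigr]+\cR(f),\qquad f\in\Lambda.
\end{align*}
Another choice of antiderivative would only add a constant to $J^y$. Let
$\lhat^y$ minimize $J^y$ over $\Lambda$. As in the original proof, the minimizer
is taken to exist and to be a symmetric function of the $n+1$ points
$Z_1,\dots,Z_n,(X_{n+1},y)$, and all random quantities are taken to be
measurable. Symmetry is automatic when minimizers are unique.

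The prediction set may be any set satisfying
\begin{equation}\label{eq:set}
  \cC(X_{n+1})\supseteq\cC_{\lhat^y(X_{n+1},y)}(X_{n+1})
  \qquad\text{for all }y\in\cY.
\end{equation}
If $\cC_u$ grows with $u$, then \eqref{eq:set} holds for the set with index
$\sup_y\lhat^y(X_{n+1},y)$, which is the set of \citet{blot}. If $\cC_u$ shrinks
with $u$, as in their segmentation experiments, it holds for the index
$\inf_y\lhat^y(X_{n+1},y)$. In either case an infinite index denotes the union
of the family. Section~\ref{sec:counter} shows that the supremum cannot be used
for shrinking sets.

\begin{theorem}[\citealp{blot}, Theorem~1]\label{thm:main}
Suppose that $\epsilon\mapsto\cR(f+\epsilon g)$ is differentiable for all
$f,g\in\Lambda$. Let $\lambda\in\Lambda$ be nonnegative, with
$0<\E[\lambda(Z_{n+1})]<\infty$. Then
\begin{equation}\label{eq:main}
  \E_\lambda\bigl[\ell(Y_{n+1},\cC(X_{n+1}))\bigr]
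  \le\alpha-\frac{\E[r]}{\E[\lambda(Z_{n+1})]},
  \qquad\text{where}\quad
  r=\frac{d}{d\epsilon}\cR(\lhat^{Y_{n+1}}+\epsilon\lambda)\Big|_{\epsilon=0}.
\end{equation}
\end{theorem}

\begin{proof}
Write $\lhat=\lhat^{Y_{n+1}}$, $u_i=\lhat(Z_i)$, $w_i=\lambda(Z_i)\ge0$ and
$T_i=w_i(\ell(Z_i,u_i)-\alpha)$. For fixed data and $\epsilon\downarrow0$, the
inequality $J^{Y_{n+1}}(\lhat-\epsilon\lambda)\ge J^{Y_{n+1}}(\lhat)$ reads
\begin{equation}\label{eq:compare}
  \cR(\lhat-\epsilon\lambda)-\cR(\lhat)
  \;\ge\;\frac{1}{n+1}\sum_{i=1}^{n+1}
     \int_{u_i-\epsilon w_i}^{u_i}\bigl(\ell(Z_i,v)-\alpha\bigr)\,dv
  \;=\;\frac{\epsilon}{n+1}\sum_{i=1}^{n+1}T_i+o(\epsilon),
\end{equation}
where the equality holds because $\ell(Z_i,v)\to\ell(Z_i,u_i)$ as
$v\uparrow u_i$. Dividing by $\epsilon$ and letting $\epsilon\downarrow0$ gives
$\frac{1}{n+1}\sum_iT_i\le-r$. The $T_i$ are identically distributed, since the
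data are exchangeable and $\lhat$ is symmetric in them. Hence
\begin{equation}\label{eq:oracle}
  \E[T_{n+1}]\le-\E[r].
\end{equation}
Finally, \eqref{eq:set} with $y=Y_{n+1}$ gives
$w_{n+1}\bigl(\ell(Y_{n+1},\cC(X_{n+1}))-\alpha\bigr)\le T_{n+1}$. Take
expectations and divide by $\E[w_{n+1}]$.
\end{proof}

No further integrability assumption is needed. Indeed $|T_i|\le w_i$, so $r$ is
bounded above by an integrable variable and $\E[r]\in[-\infty,\infty)$ is well
defined.

\paragraph{Comparison with the original proof.}
Display \eqref{eq:compare} replaces four steps of \citet{blot}:
\begin{enumerate}
  \item the inclusion $0\in\partial J$, for an objective that is not assumed to
  be convex;
  \item the description of each summand's subgradients as an interval
  $[L_i,U_i]$, formed from the two one-sided limits of the loss;
  \item the selection of one subgradient from each interval so that their
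  average is $-r$, which requires a sum rule;
  \item the isolation of the indices with $L_i\ne U_i$, and a sign argument for
  the remainder that they contribute.
\end{enumerate}
What is left uses each of the minimality of $\lhat$, left-continuity, the
derivative of $\cR$, exchangeability and monotonicity in a single step.

\paragraph{The direction of nesting.}
The original proof uses $U_i\ge L_i$, which at a jump requires sets that shrink
with $u$. It then passes to the supremum over $y$, which requires sets that grow
with $u$. Display \eqref{eq:compare} is valid in both cases, and it is worth
covering both.

For growing sets, the convention of the printed statement, even continuity is
unnecessary. There $\ell(Z_i,v)\ge\ell(Z_i,u_i)$ for $v\le u_i$, so the $i$th
integral in \eqref{eq:compare} is at least $\epsilon T_i$, and only $\cR$ is
ever differentiated. However, $I(z,\cdot)$ is then concave, so without a
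regularizer $J^y$ has no minimizer unless it is constant. For shrinking sets,
$I(z,\cdot)$ is convex. This is the case that arises in the applications of
Section~\ref{sec:results}.

\subsection{Efficient computation}

Suppose that the functions in $\Lambda$ depend on $x$ alone. To avoid a loop
over labels, \citet[Section~2.3]{blot} charge the test point the largest
possible loss and compute a minimizer $\tilde\lambda$ of
\[
  \tilde J(f)=\frac{1}{n+1}\Bigl[\,\sum_{i=1}^n I\bigl(Z_i,f(X_i)\bigr)
     +(1-\alpha)f(X_{n+1})\Bigr]+\cR(f).
\]
This fit is not symmetric in the $n+1$ points, so exchangeability does not apply
to it directly. It is enough to verify \eqref{eq:set}, in the same way that
\citet{crc} compare their threshold with one that sees the test loss.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, suppose that $\cC_u$ shrinks with $u$,
that each $J^y$ has a unique minimizer, and that $\tilde\lambda$ minimizes
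$\tilde J$. Then $\cC(X_{n+1})=\cC_{\tilde\lambda(X_{n+1})}(X_{n+1})$ satisfies
\eqref{eq:main}, with $r$ still evaluated at $\lhat^{Y_{n+1}}$.
\end{corollary}

\begin{proof}
Fix $y$. The difference
\[
  \tilde J(f)-J^y(f)
  =\frac{1}{n+1}\int_0^{f(X_{n+1})}\bigl(1-\ell((X_{n+1},y),v)\bigr)\,dv
\]
is a nondecreasing function of $f(X_{n+1})$. If
$\tilde\lambda(X_{n+1})>\lhat^y(X_{n+1})$, it follows that
$J^y(\tilde\lambda)-J^y(\lhat^y)\le\tilde J(\tilde\lambda)-\tilde J(\lhat^y)\le0$,
contradicting uniqueness. So $\tilde\lambda(X_{n+1})\le\lhat^y(X_{n+1})$ for
every $y$, which gives \eqref{eq:set}.
\end{proof}

\section{RESULTS}\label{sec:results}

We now check the hypotheses on the loss for the two tasks to which AA-CRC was
applied, and then show that two of our conventions cannot be changed.

\subsection{Regression task}

Given a score $s$, take $\cC_u(x)=\{y:s(x,y)\le-u\}$ and the miscoverage loss.
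Then $\ell(z,u)=\ind{s(z)+u>0}$ is left-continuous, and
$I(z,u)=\rho(s(z)+u)-\rho(s(z))$. Thus $\hat g^y=-\lhat^y$ is an augmented
quantile regression with penalty $g\mapsto\cR(-g)$. Moreover,
$\ell(Z_{n+1},u_{n+1})$ is exactly the indicator that $Y_{n+1}$ falls outside
$\{y:s(X_{n+1},y)\le\hat g^y(X_{n+1},y)\}$. Inequality \eqref{eq:oracle}
therefore also recovers the lower bound on coverage in
\citet[Theorem~3]{gibbs}.

\subsection{Semantic segmentation}

Let a label $y$ be a nonempty set of pixels, and let $p_j(x)$ be the score that
a model assigns to pixel $j$. With $\cC_u(x)=\{j:p_j(x)\ge u\}$, the false
negative rate is
\[
  \ell((x,y),u)=\frac{1}{|y|}\sum_{j\in y}\ind{p_j(x)<u}.
\]
This is left-continuous in $u$, whatever ties occur among the scores. So
Theorem~\ref{thm:main} bounds the tilted false negative rate of the mask with
threshold $\inf_y\lhat^y(X_{n+1},y)$.

\subsection{Two counterexamples}\label{sec:counter}

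Take $n=1$, $\alpha=1/4$, $\cY=[0,1]$, no features, $\cR=0$, and the miscoverage
loss. Let $\Lambda$ consist of the constants. For either of the shrinking
families $\cC_u=\{y:y\ge u\}$ and $\cC_u=\{y:y>u\}$,
\[
  J^y(u)=\tfrac12(u-Y_1)_++\tfrac12(u-y)_+-\tfrac14u,
\]
whose unique minimizer is $\lhat^y=\min(Y_1,y)$.

\paragraph{The supremum fails for shrinking sets.}
Use the first family, whose loss is left-continuous, and let $Y_1,Y_2$ be
independent and uniform. Then $\sup_y\lhat^y=Y_1$, and the set with this index
has risk $\mathbb{P}(Y_2<Y_1)=1/2>\alpha$.

\paragraph{Left-continuity is needed for shrinking sets.}
Use the second family, whose loss is right-continuous, and let $Y_1=Y_2=0$. Every
$\lhat^y$ equals $0$. The set $(0,1]$ satisfies \eqref{eq:set} and has risk $1$.

\section{CONCLUSION AND FUTURE WORK}

The AA-CRC guarantee follows from comparing the objective at $\lhat$ and at
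$\lhat-\epsilon\lambda$, and then averaging over the choice of test point. The
same comparison covers both directions of nesting, label-dependent weights and
nonconvex regularizers. It gives only an upper bound on the risk, as does the
original theorem. Comparing with $\lhat+\epsilon\lambda$ instead produces the
right limits of the loss, so a matching lower bound for the fitted thresholds
would require control of the jumps that occur there. Finding conditions that
give this control for structured losses is a natural next step.

\end{document}
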